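# Certifying Privacy Amplification for Per-User Histograms in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Personalized services need a separate histogram for each user, and these histograms are sensitive. The paper *Per-User Histograms in the Shuffle Model* (cited below as PUH) proposes adding Laplace noise to each histogram and shuffling the reports within groups of similar users. In a group of $n$ nearly identical users, the budget $\epsilon$ of the shuffled reports falls to about $\epsilon/\sqrt n$. An outlier gains nothing, so the amplified budget depends on the data. PUH (Section 4) observes that no party can compute it, and asks whether the shuffler could release an estimate based on the noisy responses.

This leads to our question: *"How much of the amplification can be certified, and to whom?"* A certificate is an upper confidence bound on a user's true budget. We consider one group of $n$ users with histograms over $d$ bins, where histograms within $\ell_1$ distance $c$ are neighbors. We fix $\epsilon\le1$ and the confidence level, take $\delta=n^{-2}$, and let $n$ grow.

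**Published certificates.** A published certificate must account for its own leakage. We show that the best amplification factor that can be published is of order

$$K=\min\{d,\ln n\}\cdot\Big(\frac{n}{\ln n}\Big)^{1/(d+2)},\tag{1}$$

provided $c$ is at most a small constant times $\epsilon/\max\{d,K\}$. So $\sqrt n$ becomes about $n^{1/4}$ for two bins, and $\Theta(\ln n)$ once $d\ge\ln n$.

The lower bound holds for every randomizer that is common to all users and has expected error within a constant factor of the Laplace mechanism's. It holds even when all histograms are equal and the shuffler sees the raw data. The matching protocol uses only locally private messages and publishes a certificate for every user.

**Secret certificates.** For Laplace reports we also determine when the amplification can be known at all. On tight groups, a factor $n^{1/2-o(1)}$ can be certified by the shuffler if $d\ll\ln^2n$, and by the user if $d\ll n\ln^2n$. Above these thresholds they cannot certify even a constant-factor gain, on any dataset whose entries are all at least the noise scale. One extra noisy number per user removes the shuffler's threshold.

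To our knowledge, these are the first tight bounds on certifying data-dependent amplification by shuffling. Appendix A discusses the closest earlier work.

## 2 Preliminary

**Notations.** A normalized histogram is any point of the probability simplex $\Delta_d$, $d\ge2$. A dataset is $\mathbf x=(x_1,\dots,x_n)\in\Delta_d^n$. Its *diameter* is $\max_{i,j}\|x_i-x_j\|_1$, and it is *unanimous* if the diameter is $0$. We write $P\approx_{\eta,\delta}Q$ if $P(E)\le e^\eta Q(E)+\delta$ and $Q(E)\le e^\eta P(E)+\delta$ for all events $E$. Put

$$b=\frac c\epsilon,\qquad \delta=n^{-2},\qquad \sigma=\Big(\frac n{\ln n}\Big)^{1/(d+2)},\qquad h(u)=\sum_l\min\{u_l^2,|u_l|\}.$$

Unless stated otherwise, $\epsilon\in(0,1]$, $\beta\in(0,1/4]$ and $A\ge1$ are fixed and $n$ is sufficiently large. The parameters $d$ and $c$ may depend on $n$.

**Definition 1 (Randomizers).** *Histograms $x,x'$ are $c$-neighbors if $\|x-x'\|_1\le c$. As in PUH, $\mathcal R$ is $(\epsilon,c)$-hLDP if $\mathcal R(x)\approx_{\epsilon,0}\mathcal R(x')$ for all such pairs. It is $A$-accurate if $\mathbb E\|\mathcal R(x)-x\|_1\le Abd$ for all $x$.*

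The *Laplace report* $x+\mathrm{Lap}(b)^d$ is $(\epsilon,c)$-hLDP and $1$-accurate.

**Definition 2 (Per-User Budget).** *Let the release $\mathcal M(\mathbf x)$ be everything the server sees. The budget $\epsilon_i(\mathbf x)$ is the least $\eta\ge0$ such that $\mathcal M(\mathbf x)\approx_{\eta,\delta}\mathcal M(\mathbf x')$ whenever $\mathbf x'$ is obtained by replacing $x_i$ with a $c$-neighbor.*

**Definition 3 (Certificate).** *A random variable $\hat\epsilon_i$ is a sound certificate if*

$$\Pr\nolimits_{\mathbf x}[\hat\epsilon_i<\epsilon_i(\mathbf x)]\le\beta\quad\text{for every dataset }\mathbf x.$$

*It certifies $\eta$ on $\mathbf x$ if $\Pr_{\mathbf x}[\hat\epsilon_i\le\eta]\ge1/2$. It is public if it is part of $\mathcal M(\mathbf x)$, and secret otherwise.*

Soundness is required on every dataset because nobody knows beforehand whether the group is tight.

## 3 Proposed Scheme

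**Problem Setting.** Each of $n$ users sends one report $Y_i=\mathcal R(x_i)$ to be shuffled, and may also send the shuffler a side message that is not forwarded. Our constructions take the group as given. Any budget spent on forming it is a separate cost, as in PUH.

**Algorithm 1**

```
Input: integer k ≥ 1; scale ρ ≥ 1; target budget η
Public: a random k × d matrix Γ with independent columns. Each column has
        one nonzero entry, uniform in [-1,1], in a uniformly random row.
User i
 1: If ρ = 1, let Y_i be the Laplace report of x_i
 2: If ρ > 1, let s_i = ρb with probability 1/ρ and s_i = b otherwise;
    form Y_i by adding independent Lap(s_i) noise to the first d-1
    entries of x_i and setting the last entry so that the sum is 1
 3: F_i = Γx_i/(ρb) + Lap(1)^k                          ▷ Private sketch
 4: Send (Y_i, F_i) to the shuffler
Shuffler
 5: For each i:
 6:     Φ_i = (average of ||F_i - F_j||_1 over j ≠ i) + Lap(k)
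 7:     User i's certificate is η if Φ_i ≤ 8k, and 2ε otherwise
 8: Release the Y_i in uniformly random order, and the n certificates
```

### 3.1 Protocol Description

**Key Idea.** A public claim that a user's budget is $\eta$ must itself be $\eta$-private. So it is still made with substantial probability after the user moves a distance of order $c/\eta$, and it must still be true there. The crowd therefore has to hide a whole ball of histograms around the user. The largest such ball has radius of order $bK$.

**Protocol Details.** The sketches test whether most of the group lies within distance of order $\rho kb$ of user $i$, in a sense made precise in Appendix C. The noise in Step 6 makes all $n$ tests together cost $2\epsilon/(\rho k)$. In low dimension, Step 2 lets a few users report with much larger noise. This enlarges the ball the crowd can hide, at a constant-factor cost in expected error.

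**Design Choices.** The sketch is needed because Laplace reports alone do not reveal the amplification in high dimension. To state this, let the release be the uniformly shuffled Laplace reports. A *shuffler's certificate* is computed from $(Y_1,\dots,Y_n)$. A *user's certificate* is computed from $x_i$, $Y_i$ and the release. Both are secret.

**Theorem 1 (Certificates from Laplace Reports).** *Let $m=1$ for the shuffler and $m=n$ for the user.*

*(a) If $d=o(m\ln^2n)$, some sound certificate certifies $\epsilon n^{-1/2+o(1)}$ on every dataset of diameter at most $b$.*

*(b) If $d=\omega(m\ln^2n)$ and $\eta<\epsilon$ is fixed, no sound certificate certifies $\eta$ on any dataset whose histogram entries are all at least $b$.*

Part (b) includes unanimous datasets with such entries, on which the true budget is $O(\epsilon\sqrt{\ln n/n})$ by Lemma 4.

### 3.2 Privacy and Utility Analysis

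**Theorem 2 (Certified Amplification).** *In Algorithm 1, each user's messages are together $(2\epsilon,c)$-hLDP, and the reports are $4$-accurate. There is a constant $C_\beta$ such that the following hold for all $d$ and $c$.*

*(a) For suitable $k,\rho,\eta$, all $n$ public certificates are sound. Each certifies $C_\beta\,\epsilon/K$ on every dataset of diameter at most $bK/C_\beta$.*

*(b) If the certificates are kept secret, then with $k=\rho=1$ and a suitable $\eta=\epsilon n^{-1/2+o(1)}$ they are sound. Each certifies $\eta$ on every dataset of diameter at most $b$.*

The report assigned to a user has expected error at most the diameter plus $4bd$, a guarantee of the same form as in PUH.

The next theorem shows that part (a) is optimal. It allows reports that are independent only conditionally on public randomness. It assumes only that the release contains the multiset of reports and that randomness. The order, the groups and the certificates may depend arbitrarily on the raw histograms.

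**Theorem 3 (Limit of Public Certificates).** *Let all users apply the same $A$-accurate randomizer. Put $C=10^6A$ and assume $b\max\{d,K\}\le1/C$. Suppose a sound public certificate for user $1$ certifies $\eta$ on every unanimous dataset. Then:*

*(a) $\eta>\epsilon/(CK)$.*

*(b) If $d\ge40\ln n$, then $\eta>\epsilon\ln(1/(2\beta))/(C\ln n)$. Here $\beta\in[1/n,1/4]$ may depend on $n$.*

*(c) For Laplace reports, $\eta>\epsilon/(96\ln n)$ in every dimension.*

By (b), when $d\ge40\ln n$, a public certificate that may be wrong only with probability $1/n$ supports only constant amplification. By (c), the Laplace report must be changed to reach $K$ when $d$ is constant.

For $d\ge\ln n$, the assumption on $b$ only asks that the error bound $Abd$ be below a small constant. Some assumption is necessary: for fixed $c$, Laplace reports are locally private in the ordinary sense with a constant budget, and worst-case amplification applies.

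## 4 Discussion and Future Work

**Knowing and publishing.** Under the assumptions of Theorem 3, a shuffler with $d\ge\ln n$ can know that a user enjoys amplification $n^{1/2-o(1)}$, yet can soundly announce only $\Theta(\ln n)$. Certificates are therefore worth much more when the server does not see them.

**Scope.** The bounds are asymptotic and the constants are not optimized. Theorem 3 does not cover user-specific randomizers or protocols that shuffle several messages per user. We also leave open the critical windows $d=\Theta(m\ln^2n)$ of Theorem 1.

## A Related Work

Definition 2 is a form of per-instance privacy (Wang, 2019). Papernot et al. (2018) publish sanitized data-dependent budgets. Redberg and Wang (2021) publish, for objective perturbation, a function that each individual evaluates privately on their own data. This corresponds to our user's certificate. Redberg et al. (2023) privately test a data-dependent budget, extending propose-test-release (Dwork and Lei, 2009). Steps 6–7 are a test of this kind, with pairwise scores in the spirit of Tsfadia et al. (2022).

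Takahashi and Hiraoka (2026) prove lower bounds for certifying facts about data under a given worst-case budget. In Theorem 3 no such budget is given, and the only privacy available is what the certificate itself asserts. The resulting induction (Lemma 7) has the shape of Williamson's (2000) anti-luminosity argument.

Cheu et al. (2019) show that a single-message shuffler lowers a worst-case budget by at most $\ln n$. The logarithm in (1) has a similar origin. Imola et al. (2024) prove worst-case amplification for metric privacy. Neither treats certification.

Lemma 4 adapts the clone argument of Feldman et al. (2021), and Step 2 is a local version of the blanket of Balle et al. (2019). The matrix $\Gamma$ is a variant of CountSketch (Charikar et al., 2002). We also use the standard $\chi^2$ mixture method (Ingster and Suslina, 2003) and a volumetric packing (Hardt and Talwar, 2010). No proof relies on a theorem of PUH.

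## B Proof of Theorem 1

Write $P_x$ for the law of $\mathcal R(x)$ and $p_x$ for its density.

**Lemma 4.** *Let $\mathcal R$ be $(\epsilon,c)$-hLDP and let $1\le L\le n/(1000\ln n)$. Suppose that for at least $(n-1)/2$ users $j\ne i$ we have $p_{x_i}\le Lp_{x_j}$ outside a set of $P_{x_i}$-measure $n^{-4}$. If only the uniformly shuffled reports are released, then $\epsilon_i(\mathbf x)\le15\epsilon\sqrt{L\ln n/n}$.*

*Proof.* Let $P=P_{x_i}$, let $P'$ be the law at a $c$-neighbor, and let $\bar P=(P+P')/2\le2P$. For each user $j$ as in the statement, change $P_{x_j}$ by at most $n^{-4}$ in total variation so that $P_{x_j}\ge\bar P/(2L)$ everywhere.

With $\theta=\tanh(\epsilon/2)$, the measures $Q_\pm=\bar P\pm(P-P')/(2\theta)$ are probability measures, and

$$P=\tfrac{1+\theta}2Q_++\tfrac{1-\theta}2Q_-,\qquad P'=\tfrac{1-\theta}2Q_++\tfrac{1+\theta}2Q_-.$$

Each such user $j$ can be simulated as follows. With probability $1/(2L)$ the user is a *clone*, picks a uniform sign, and samples from $Q_\pm$ accordingly. Otherwise the user samples from the residual distribution. Count user $i$ as a clone with a biased sign.

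Let $N$ be the number of clones and $S$ the sum of their signs. The release is a post-processing of the set of clones and $S$. Given that set, the two laws of $S$ have densities $1\pm\theta S/N$ relative to a sum of $N$ uniform signs.

By the Chernoff and Hoeffding bounds, under either law we have $N\ge n/(10L)$ and $|S|\le3\sqrt{N\ln n}$ except with probability $n^{-3}$. On this event the absolute log-likelihood ratio is at most

$$3\theta|S|/N\le15\epsilon\sqrt{L\ln n/n}<1.$$

The exceptional events and the changes of measure contribute $O(n^{-3})\le\delta$. □

**Lemma 5.** *For Laplace reports, suppose $h((x-x')/b)\le r$ with $0<r\le\ln n$. Then $p_x\le e^{4\sqrt{r\ln n}}\,p_{x'}$ outside a set of $P_x$-measure $n^{-4}$.*

*Proof.* Let $u=(x'-x)/b$. Under $P_x$, the log-likelihood ratio is $\Lambda=\sum_l(|Z_l-u_l|-|Z_l|)$, where the $Z_l\sim\mathrm{Lap}(1)$ are independent. The $l$-th term lies in $[-|u_l|,|u_l|]$ and has mean $|u_l|+e^{-|u_l|}-1\le u_l^2/2$.

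For $\lambda\ge1$, its moment generating function is at most $e^{\lambda|u_l|}$, and also at most $e^{\lambda^2u_l^2}$ by Hoeffding's lemma. Hence $\mathbb Ee^{\lambda\Lambda}\le e^{\lambda^2r}$. Apply Markov's inequality with $\lambda=2\sqrt{\ln n/r}$. □

*Proof of Theorem 1(a).* The shuffler and the user compute, respectively,

$$\Psi=\frac1{n-1}\sum_{j\ne i}\frac{\|Y_i-Y_j\|_1}b-\frac{3d}2,\qquad \Psi=\frac1{n-1}\sum_{j\ne i}\frac{\|x_i-Y_j\|_1}b-d.$$

In both cases $\operatorname{Var}\Psi\le4d/m$. The scaled noise $W$ in one coordinate is either a difference of two independent $\mathrm{Lap}(1)$ variables, with $\mathbb E|W|=3/2$, or a single one, with $\mathbb E|W|=1$. It is symmetric and has density at least $1/6$ on $[-1,1]$. So

$$\mathbb E|u+W|-\mathbb E|W|=\int_0^{|u|}\Pr[|W|\le s]\,ds\in\Big[\tfrac16\min\{u^2,|u|\},\ |u|\Big].\tag{2}$$

Let $w=1+2\sqrt{d/(m\beta)}=o(\ln n)$ and $L=e^{4\sqrt{24w\ln n}}=n^{o(1)}$. Output $\eta=15\epsilon\sqrt{L\ln n/n}$ if $\Psi\le w$. Otherwise output $\epsilon$, which is always valid.

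If $\mathbb E\Psi>2w$, Chebyshev's inequality shows that $\eta$ is output with probability at most $\beta$. If $\mathbb E\Psi\le2w$, then by (2) at least half of the other users have $h((x_i-x_j)/b)\le24w$, and Lemmas 4 and 5 give $\epsilon_i(\mathbf x)\le\eta$. So the certificate is sound.

If the diameter is at most $b$, then $\mathbb E\Psi\le1$ by (2), and $\eta$ is output with probability at least $1-\beta$. □

*Proof of Theorem 1(b).* We perturb $\mathbf x$ in a way that the certifier cannot detect but that isolates user $i$.

Let $D=\lfloor d/2\rfloor$, $v_l=e_{2l-1}-e_{2l}$ and $q=300\ln n/d$. To perturb a histogram, add $b\sum_{l=2}^D\theta_lv_l$. The $\theta_l$ are independent, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. The result lies in $\Delta_d$ because all entries are at least $b$. Against the shuffler, perturb only $x_i$. Against the user, perturb all the other histograms independently. Call the resulting dataset $\tilde{\mathbf x}$.

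*The perturbation is undetectable.* After averaging over $\theta_l$, one pair of report coordinates has likelihood ratio in $[1-q,1+e^2q]$ relative to its unperturbed law. There are at most $md$ perturbed pairs, and they are independent. So the averaged law of $(Y_1,\dots,Y_n)$ has $\chi^2$-divergence at most

$$\exp(e^4q^2md)-1=o(1)$$

from its law under $\mathbf x$. In the user's case $x_i$ is unchanged. In both cases, therefore, the certifier's view changes by $o(1)$ in total variation.

*The perturbation removes the amplification.* Fix $j\ne i$. For each $l\ge2$, at least one sign of $\theta_l$ makes $\tilde x_i$ and $\tilde x_j$ differ by at least $b$ in coordinate $2l$. The expected number of such coordinates is at least $60\ln n$. By Chernoff and union bounds, with probability $1-o(1)$ there are at least $30\ln n$ of them for every $j$. Fix such an $\tilde{\mathbf x}$.

Let $g_j$ be the density of coordinates $3,\dots,d$ of $Y_j$. Two unit Laplace laws at distance $u\ge1$ have Hellinger affinity $(1+u/2)e^{-u/2}\le e^{-0.09}$. Hence $\int\min\{g_i,g_j\}\le\int\sqrt{g_ig_j}\le n^{-2}$. So the set $T=\{g_i>g_j\text{ for all }j\ne i\}$ has probability at least $1-1/n$ under $g_i$, and at most $n^{-2}$ under each other $g_j$.

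Let $x'=\tilde x_i+\frac c2v_1$, which is a $c$-neighbor of $\tilde x_i$. Consider the event that some report $y$ satisfies

$$y_1\ge x'_1,\qquad y_2\le x'_2,\qquad (y_3,\dots,y_d)\in T.$$

Its probability is at least $(1-1/n)/4$ when user $i$ holds $x'$, and at most $e^{-\epsilon}/4+1/n$ under $\tilde{\mathbf x}$. Therefore $\epsilon_i(\tilde{\mathbf x})\ge\epsilon-O(1/n)>\eta$.

Soundness gives $\Pr_{\tilde{\mathbf x}}[\hat\epsilon_i\le\eta]\le\beta$. Averaging over the perturbation gives $\Pr_{\mathbf x}[\hat\epsilon_i\le\eta]\le\beta+o(1)<1/2$. □

## C Proof of Theorem 2

**Lemma 6.** *For all $M\ge1$ and $\gamma\in(0,1)$ there is $B\ge1$, independent of $k$ and $d$, with the following property. If $h(u)>Bk$ and $w\in\mathbb R^k$, then $\Pr[\|\Gamma u+w\|_1\le Mk]\le\gamma$.*

*Proof.* Let $r(l)$ be the row chosen by column $l$. Let $u^{(r)}$ be the restriction of $u$ to the columns that chose row $r$, and put $V=\sum_r\|u^{(r)}\|_2$.

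Condition on these choices. Then $(\Gamma u)_r$ is log-concave with variance $\|u^{(r)}\|_2^2/3$. A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). So, with $\theta=\gamma/16$,

$$\Pr\big[|(\Gamma u+w)_r|<\theta\|u^{(r)}\|_2\big]\le4\theta.$$

By Markov's inequality, with probability at least $1-\gamma/2$ the rows where this happens carry at most half of $V$. In that case $\|\Gamma u+w\|_1\ge\theta V/2$.

It remains to show $\Pr[V\le M'k]\le\gamma/2$ for $M'=2M/\theta$. Since $V\ge\|u\|_2$, we may assume $\|u\|_2\le M'k$. Changing $r(l)$ changes $V$ by at most $|u_l|$, so the Efron–Stein inequality gives $\operatorname{Var}V\le(M'k)^2$.

Write $\mathbb EV=kv$. We have $V=\sum_{l:u_l\ne0}u_l^2/\|u^{(r(l))}\|_2$ and $\mathbb E\|u^{(r(l))}\|_2\le|u_l|+v$. By Jensen's inequality,

$$kv\ge\sum_l\frac{u_l^2}{|u_l|+v}\ge\frac{h(u)}{1+v}.$$

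So $v(1+v)>B$. For large $B$ this forces $v\ge M'(1+\sqrt{2/\gamma})$, and Chebyshev's inequality finishes the proof. □

*Proof of Theorem 2.* The report is a mixture of $(\epsilon,c)$-hLDP mechanisms. The sketch is $(\epsilon/\rho,c)$-hLDP because $\|\Gamma u\|_1\le\|u\|_1$. So the certificate value $2\epsilon$ is always valid. In Step 2 we have $\mathbb Es_i\le2b$, and the last entry at most doubles the error. So the reports are $4$-accurate.

*Cost of the certificates.* Fix $\Gamma$ and the sketch noise, and replace $x_i$ by a $c$-neighbor. The $i$-th average in Step 6 moves by at most $\epsilon/\rho$, and each other average by at most $\epsilon/(\rho(n-1))$. So $\Gamma$ and all the certificates together have pure budget $2\epsilon/(\rho k)$ on every dataset. They are independent of the reports, so the two budgets add.

*The test accepts tight groups.* If the diameter is at most $\rho kb$, then $\mathbb E|\Phi_i|\le k+2k+k$. So $\Phi_i\le8k$ with probability at least $1/2$.

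*The test rejects isolated users.* Take $B$ from Lemma 6 with $M=4(9+\ln(1/\beta))$ and $\gamma=\beta/4$. Call $j$ *close* if $h((x_i-x_j)/(\rho b))\le Bk$, and *far* otherwise.

Suppose more than half of the other users are far. By Lemma 6 and Markov's inequality, with probability at least $1-\beta/2$, at least half of the far users have $\|F_i-F_j\|_1>Mk$. The noise in Step 6 exceeds $-k\ln(1/\beta)$ with probability $1-\beta/2$. If both events occur, then $\Phi_i\ge9k$. So $\eta$ is claimed with probability at most $\beta$.

For soundness it now suffices to choose the parameters so that $\epsilon_i(\mathbf x)\le\eta$ whenever at least half of the other users are close.

*Part (a), when $\sigma\le e^{B+5}$.* Take $\rho=1$, $k=\lfloor\ln n/(64B)\rfloor$ and $\eta=3\epsilon/k$. Lemma 5 allows $L=\sqrt n$ in Lemma 4. So the reports cost at most $15\epsilon n^{-1/4}\sqrt{\ln n}\le\epsilon/k$, and the total is at most $\eta$. Here $K\le e^{B+5}\ln n$, so $\rho k=\Omega_\beta(K)$.

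*Part (a), when $\sigma>e^{B+5}$.* Take $\rho=\sigma e^{-B-5}$, $k=d$ and $\eta=3\epsilon/(\rho d)$. Let $g$ be the density of $\mathrm{Lap}(\rho b)^{d-1}$. The noise density in Step 2 lies between $g/\rho$ and $\rho^{d-1}g$.

Since $\|u\|_1\le h(u)+d$, a close user has $\|x_i-x_j\|_1\le(B+1)d\rho b$. So $p_{x_i}\le Lp_{x_j}$ everywhere, with $L=\rho^de^{(B+1)d}$. As $n/\ln n=\sigma^{d+2}$,

$$\frac{L\ln n}n\le\frac{e^{-4d}}{\rho^2}\le\frac1{1000}.$$

By Lemma 4 the reports cost at most $15\epsilon e^{-2d}/\rho\le\epsilon/(\rho d)$, and the total is at most $\eta$. Again $\rho k=\Omega_\beta(K)$.

*Part (b).* Secret certificates add nothing to the release. With $k=\rho=1$, Lemmas 4 and 5 apply with $L=e^{4\sqrt{B\ln n}}$. Take $\eta=15\epsilon\sqrt{L\ln n/n}$. □

## D Proof of Theorem 3

**Lemma 7.** *Let $1/n\le\beta\le1/4$ and $n^{-1/3}\le\eta\le1/10$. Suppose a sound public certificate for user $1$ certifies $\eta$ on $(z,\dots,z)$. Let $x,x'\in\Delta_d$ lie within distance*

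$$R=\frac c{4\eta}\ln\frac1{2\beta}$$

*of $z$, and let $\|x-x'\|_1\le sc$ for an integer $s\le1/\eta$. Then*

$$\mathcal M(x,z,\dots,z)\approx_{s\eta,\,n^{-3/2}}\mathcal M(x',z,\dots,z).$$

*Proof.* Move user $1$ along a segment from $z$ to any histogram within distance $R$. Use $T=\lceil R/c\rceil\le2R/c$ steps, each of length at most $c$. Let $f_j=\Pr[\hat\epsilon_1\le\eta]$ after $j$ steps, so that $f_0\ge1/2$.

If $f_j>\beta$, soundness forces the true budget at step $j$ to be at most $\eta$. The certificate is part of the release, so $f_{j+1}\ge e^{-\eta}f_j-\delta$. By induction, for all $j\le T$,

$$f_j\ge\tfrac12e^{-j\eta}-j\delta\ge\sqrt{\beta/2}-1/n>\beta.$$

So the true budget is at most $\eta$ throughout the ball of radius $R$ in $\Delta_d$. This ball is convex. Chaining $s$ steps from $x$ to $x'$ gives the claim, with additive term $se^{s\eta}\delta\le n^{-3/2}$. □

A certificate that certifies $\eta$ also certifies every larger value. In each case below it therefore suffices to rule out one value of $\eta$. We use two simple facts. First, $R\ge c/(6\eta)$. Second, $K\ge\ln n$: this is clear for $d\ge\ln n$, and otherwise follows from $e^y\ge ey$. Let $\bar z$ be the uniform histogram and put $\alpha=Abd$.

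*Proof of (b), and of (a) for $d\ge40\ln n$.* Take $\eta=\epsilon\ln(1/(2\beta))/(10^5A\ln n)$, so that $R=25000Ab\ln n$. Let $D=\lfloor d/2\rfloor$, $k=\lceil16\ln n\rceil$ and $a=300Ab\le1/d$.

Choose $\theta\in\{\pm1\}^D$ uniformly. Independently, choose a uniform $k$-set $S\subset[D]$ and a uniform index $l^*\in[D]\setminus S$. With $v_l=e_{2l-1}-e_{2l}$, user $1$ holds $x$ and all other users hold $z$, where

$$x=\bar z+a\sum_{l}\theta_lv_l,\qquad z=\bar z+a\sum_{l\notin S\cup\{l^*\}}\theta_lv_l.$$

From a report $y$, read the signs of $y_{2l-1}-y_{2l}$, counting $0$ as positive. Say that $y$ *matches* if at most $k/4$ of its signs on $S$ disagree with $\theta$.

Each wrong sign in user $1$'s report contributes at least $2a$ to its error. So the expected fraction of wrong signs is at most $\alpha/(2aD)\le1/200$. This report therefore matches, and has the correct sign at $l^*$, with probability at least $0.975$.

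Given $S$ and $l^*$, every other report is independent of $\theta_S$. By Hoeffding's inequality it matches with probability at most $e^{-k/8}\le n^{-2}$. So an observer who knows $S$, $l^*$ and all of $\theta$ except $\theta_{l^*}$ recovers $\theta_{l^*}$ from the release with probability at least $0.97$.

Now condition on the observer's knowledge, which determines $z$. The two possible values of $x$ lie within $2a(k+1)\le R$ of $z$, and they are $4a$ apart. Lemma 7 applies with $s=\lceil4a/c\rceil$, for which $s\eta\le0.1$. So the observer succeeds with probability below $0.6$, a contradiction. □

*Proof of (a) for $d<40\ln n$.* Here $d\sigma\le40K$. Put $t=3200\sigma\alpha\le1$ and $\eta=c/(6t)$. Then $\eta\ge\epsilon/(CK)\ge n^{-1/3}$, and Lemma 7 applies at $\bar z$ with $R\ge t$.

*Step 1: a region that the crowd rarely visits.* Take a maximal subset of $\Delta_d$ whose pairwise distances exceed $r=1/(2\sigma)$. In the hyperplane of $\Delta_d$, an $\ell_1$ ball of radius $r$ is a translate of $\frac r2(\Delta_d-\Delta_d)$. The inequality of Rogers and Shephard (1957) gives

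$$\operatorname{vol}(\Delta_d-\Delta_d)\le\binom{2d-2}{d-1}\operatorname{vol}(\Delta_d)\le4^{d-1}\operatorname{vol}(\Delta_d).$$

The balls of radius $r$ around the subset cover $\Delta_d$, so the subset has at least $\sigma^{d-1}$ points.

Map each of its points $w$ to the histogram

$$\bar z+\tfrac{3t}8(e_1-\bar z)+\tfrac t8(w-\bar z).$$

These histograms are more than $200\alpha$ apart, and their distances from $\bar z$ lie in $[t/8,t]$. The closed balls of radius $100\alpha$ around them in $\mathbb R^d$ are disjoint and lie at least $t/16$ from $\bar z$. By Markov's inequality, $\mathcal R(\bar z)$ falls in their union with probability at most $1/(200\sigma)$. So one ball $\mathcal B$, with center $x$, satisfies

$$\Pr[\mathcal R(\bar z)\in\mathcal B]\le p/200,\qquad\text{where }p=\sigma^{-d}\le\sqrt{\ln n/n}.$$

Let $x'$ be the point at distance $200\alpha$ from $x$ on the segment to $\bar z$. By accuracy, $\Pr[\mathcal R(x)\notin\mathcal B]\le0.01$ and $\Pr[\mathcal R(x')\in\mathcal B]\le0.01$.

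*Step 2: a counting test.* Call the public randomness *good* if, conditionally on it, $\mathcal B$ has probability at most $p$ under $\bar z$, at least $0.9$ under $x$, and at most $0.1$ under $x'$. By Markov's inequality it is good with probability at least $3/4$.

Given good randomness, mark every report in $\mathcal B$. Mark each remaining report independently, with the probability (at most $p$) that brings the total marking probability of $\mathcal R(\bar z)$ to exactly $p$. The other users then contribute $\mathrm{Bin}(n-1,p)$ marks. User $1$ contributes a mark with probability at least $0.9$ under $x$ and at most $0.2$ under $x'$.

Let $\mu=np=\sigma^2\ln n$, let $j=\lceil\mu(1+\frac1{4\sigma})\rceil$, and let $\pi_i=\Pr[\mathrm{Bin}(n-1,p)=i]$. Let $E$ be the event that the randomness is good and there are more than $j$ marks. For $i\ge j$ we have $\pi_{i+1}\le(\mu/j)\pi_i$. Hence

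$$\Pr\nolimits_x[E]-\Pr\nolimits_{x'}[E]\ge\pi_j/2,\qquad\Pr\nolimits_{x'}[E]\le\sum_{i\ge j}\pi_i\le5\sigma\pi_j.\tag{3}$$

The standard bound $\Pr[\mathrm{Bin}(N,p)=j]\ge e^{-N\,\mathrm{KL}(j/N\|p)}/(N+1)$, together with $\mathrm{KL}\le\chi^2$, gives

$$\pi_j\ge\frac1n\exp\Big(-\frac{(j-(n-1)p)^2}{(n-1)p(1-p)}\Big)=n^{-17/16-o(1)}\ge n^{-5/4}.\tag{4}$$

*Step 3: the contradiction.* Apply Lemma 7 with $s=\lceil200\alpha/c\rceil\le201\alpha/c$. Then $s\eta<1/(90\sigma)$, so $e^{s\eta}-1<1/(45\sigma)$. With (3) this gives $\pi_j/2\le\pi_j/9+n^{-3/2}$, contradicting (4). □

*Proof of (c).* Put $t=16b\ln n\le1$ and $\eta=c/(6t)=\epsilon/(96\ln n)$. The histogram $x=\bar z+\frac t2(e_1-\bar z)$ lies within $t$ of $\bar z$, and its first entry is at least $1/d+4b\ln n$.

Let all other users hold $\bar z$, and consider the event that some report has first entry above $1/d+2b\ln n$. Its probability is at most $1/n$ when user $1$ holds $\bar z$, and at least $1-n^{-2}$ when user $1$ holds $x$. This contradicts Lemma 7 with $s=\lceil t/c\rceil\le1/\eta$. □
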